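# The Maximum SOS Rank of Simple $m\times n$ Biquadratic Forms Is $n+(1+\sqrt2)^{m+O(\log m)}$ for Large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Cui and Qi showed that for $m,n\ge3$ some simple $m\times n$ biquadratic form has sum-of-squares (SOS) rank at least $m+n$, and asked whether more is possible when $m\ne n$. Graphs without 4-cycles have since raised the bound to $n+\binom m2$ for large $n$. We show that the true excess over $n$ is exponential in $m$, and we find its base. For $m\ge2$ and $n\ge2(1+\sqrt2)^m$, the maximum real SOS rank of a simple form is $n+\kappa(m)$, where $\kappa(m)$ lies between constant multiples of $(1+\sqrt2)^m/m$ and $(1+\sqrt2)^m/\sqrt m$. The lower bound is given by an explicit form. More generally, for every simple form involving all $n$ of the $y$-variables, we determine the excess up to a factor $O(m^2)$. For diagonal forms whose nonzero coefficients lie in a fixed set of $q$ positive numbers, the base becomes $1+q\sqrt2$.

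**Keywords.** Biquadratic forms, SOS rank, simple forms, diagonal forms, Hurwitz–Radon theorem, Clifford algebras.

**AMS subject classifications.** 11E25, 14P10, 15A66, 15A69.

## 1 Introduction

Let $m\ge2$, $\mathbf x=(x_1,\dots,x_m)$ and $\mathbf y=(y_1,\dots,y_n)$. In this paper a *diagonal* biquadratic form is a polynomial
$$P(\mathbf x,\mathbf y)=\sum_{i=1}^m\sum_{j=1}^n a_{ij}x_i^2y_j^2,\qquad a_{ij}\ge0 .$$
It is *simple* if every $a_{ij}$ is $0$ or $1$. Its *rows* and *columns* are those of the matrix $(a_{ij})$. Its *SOS rank* $\operatorname{sos}(P)$ is the least number of real bilinear forms whose squares add up to $P$.

For a nonempty finite set $\Lambda$ of positive numbers, let $\mathrm{BSR}_\Lambda(m,n)$ be the largest SOS rank of a diagonal form with coefficients in $\Lambda\cup\{0\}$. The choice $\Lambda=\{1\}$ gives $\mathrm{BSR}_{\rm simple}(m,n)$. The maximum over all SOS biquadratic forms is $\mathrm{BSR}(m,n)$.

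Xu, Cui and Qi [10] proved, for $m,n\ge3$, that $\mathrm{BSR}_{\rm simple}(m,n)-n$ is nondecreasing in $n$ and is at least $m$. They asked whether it can be larger in non-square formats. In [3] they obtained $\mathrm{BSR}_{\rm simple}(m,n)\ge z(m,n)$, the Zarankiewicz number. This bound is exact for the formats $3\times3$ and $4\times3$ [10, 11], and to our knowledge it is the best lower bound in the literature for simple forms. One always has $z(m,n)\le n+\binom m2$, with equality for $n\ge\binom m2$.

Forms with cross terms need many more squares. For example, $\mathrm{BSR}(3,n)=2n$ for $n\ge3$ [1], and $\mathrm{BSR}(4,n)=8n/3+O(\log\log n)$ [12].

We determine how far the bound $m+n$ can be improved when $n$ is large.

- For $n\ge2(1+\sqrt2)^m$ we have $\mathrm{BSR}_{\rm simple}(m,n)=n+\kappa(m)$, where (Theorem 2.10)
$$\frac{(1+\sqrt2)^m}{6000\,m}\le\kappa(m)\le\frac{16\,(1+\sqrt2)^m}{\sqrt m}.$$
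- For every simple form with no zero column, the multiplicities of the columns determine $\operatorname{sos}(P)-n$ up to a factor $480m^2$ (Theorem 2.8).
- Simple forms exceed the Zarankiewicz bound whenever $m\ge20$ and $n\ge240m^3$ (Remark 2.11).
- For fixed $\Lambda$ with $|\Lambda|=q$ and $n\ge2(1+q\sqrt2)^m$, we have $\mathrm{BSR}_\Lambda(m,n)=n+(1+q\sqrt2)^{m+O(\log m)}$ (Theorem 3.2).

The constant $1+\sqrt2$ arises as follows. Equal columns with support $S$ can be grouped into Hurwitz–Radon blocks of size about $2^{|S|/2}$, and a complete block costs one square per column. The incomplete blocks can contain about $\sum_S2^{|S|/2}=(1+\sqrt2)^m$ columns in total. The difficulty is that an SOS decomposition may mix columns with different supports. We must show that the costs of exponentially many incomplete blocks still add up.

Dimension bounds for a single family of approximately anticommuting matrices are known from quantum information; see Slofstra [9] and, for the trace norm, Regev and Vidick [7]. We borrow from that subject the idea of swapping an approximate system with an exact auxiliary one, as in [2]. We also use group averaging in the manner of Gowers and Hatami [5], and an argument of Flanders [4]. The new point is to control all supports at once, with a loss that is polynomial in $m$. The only external theorem needed is that of Hurwitz and Radon.

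## 2 Simple Biquadratic Forms

The first statements of this section are given for diagonal forms, so that Section 3 can use them.

Let $P$ be a diagonal form with no zero column. A decomposition into $r$ squares is an identity $P=|A(\mathbf x)\mathbf y|^2$, where $A(\mathbf x)=\sum_i x_iA_i$ and the $A_i$ are real $r\times n$ matrices. Equivalently,
$$A_i^TA_k+A_k^TA_i=2\cdot\mathbf 1_{i=k}\operatorname{diag}(a_{i1},\dots,a_{in}).\tag{1}$$
The columns of $A(\mathbf x)$ are orthogonal, and they are nonzero when all $x_i\neq0$. Hence the **excess** $e(P)=\operatorname{sos}(P)-n$ is nonnegative.

A **type** $\alpha$ is a class of proportional columns. Let $S_\alpha\subseteq[m]=\{1,\dots,m\}$ be their support, let $t_\alpha=|S_\alpha|$, and let $\mu_\alpha$ be their number. In a simple form, a type is determined by its support. After a rescaling of variables, the terms of type $\alpha$ add up to $H_{t_\alpha,\mu_\alpha}$, where
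$$H_{t,\mu}=(x_1^2+\dots+x_t^2)(y_1^2+\dots+y_\mu^2).$$

Let $\delta(1),\dots,\delta(8)$ be $1,2,4,4,8,8,8,8$, and let $\delta(t+8)=16\,\delta(t)$. Then
$$\tfrac12\,2^{t/2}\le\delta(t)\le\sqrt2\;2^{t/2}.\tag{2}$$

**Theorem 2.1 (Hurwitz–Radon; see [8]).** *The form $H_{t,\delta(t)}$ is a sum of $\delta(t)$ squares of real bilinear forms. If a finite-dimensional real vector space carries $t-1$ anticommuting operators with square $-I$, then its dimension is divisible by $\delta(t)$.*

For each type we put
$$d_\alpha=\operatorname{dist}\big(\mu_\alpha,\ \delta(t_\alpha)\mathbb Z\big).$$
The next lemma bounds the cost of an incomplete block. Its second part truncates a Clifford module; see [6] for identities of this kind.

**Lemma 2.2.** *For $t,\mu\ge1$,*
$$e(H_{t,\mu})\le t\operatorname{dist}(\mu,\delta(t)\mathbb Z)\qquad\text{and}\qquad e(H_{t,\mu})\le 8\cdot2^{t/2}/\sqrt t .$$

*Proof.* Let $d=\operatorname{dist}(\mu,\delta(t)\mathbb Z)$. If $\delta(t)$ divides $\mu+d$, use complete blocks and set $d$ of the $y$-variables to zero. If it divides $\mu-d$, use complete blocks and $td$ monomial squares. This proves the first bound.

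For the second, let $p=\lceil t/2\rceil$ and regard $\mathbf x$ as a vector of $\mathbb C^p$. On the exterior algebra of $\mathbb C^p$, let $c(\mathbf x)$ be the sum of exterior multiplication by $\mathbf x$ and its adjoint. This operator is real-linear in $\mathbf x$, is Hermitian, and has square $|\mathbf x|^2I$. Thus $|c(\mathbf x)\mathbf y|^2=|\mathbf x|^2|\mathbf y|^2$. Blocks of $2^{p+1}$ columns therefore have no excess, and we may assume $\mu\le2^{p+1}$.

Order the standard real basis of the exterior algebra by degree, and restrict $\mathbf y$ to the span of the first $\mu$ vectors. If the last of these has degree $b$, then $c(\mathbf x)\mathbf y$ lies in degrees at most $b+1$. The real dimension of that space is at most
$$\mu+2\binom pb+2\binom p{b+1}\le\mu+\frac{4\cdot2^p}{\sqrt p}\le\mu+\frac{8\cdot2^{t/2}}{\sqrt t}.\qquad\square$$

**Proposition 2.3 (Stabilization and upper bound).** *Let $|\Lambda|=q$ and $\beta=1+q\sqrt2$. There is an integer $\kappa_\Lambda(m)\le16\beta^m/\sqrt m$ such that $\mathrm{BSR}_\Lambda(m,n)\le n+\kappa_\Lambda(m)$ for all $n$, with equality for $n\ge2\beta^m$.*

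*Proof.* Let $\kappa_\Lambda(m)$ be the supremum of $e(P)$ over forms with $m$ rows, coefficients in $\Lambda\cup\{0\}$, and any number of columns, all nonzero. Deleting zero columns shows that $\mathrm{BSR}_\Lambda(m,n)\le n+\kappa_\Lambda(m)$.

At most $\binom mtq^t$ types have $t_\alpha=t$. Let $\tau$ be a binomial random variable with $m$ trials and success probability $q\sqrt2/\beta>\frac12$. Then $\mathbb E\frac1{\tau+1}\le\frac2{m+1}$. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\kappa_\Lambda(m)\le8\sum_{t=1}^m\binom mt\frac{(q\sqrt2)^t}{\sqrt t}\le8\beta^m\Big(\mathbb E\frac2{\tau+1}\Big)^{1/2}\le\frac{16\beta^m}{\sqrt m}.$$

Among the forms of excess $\kappa_\Lambda(m)$, choose one with the fewest columns, allowing the empty form. By Theorem 2.1, deleting $\delta(t_\alpha)$ columns of type $\alpha$ cannot decrease the excess. So $\mu_\alpha<\delta(t_\alpha)$ for all $\alpha$, and by (2) the form has at most $\sqrt2\,\beta^m$ columns.

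It remains to add columns, as in [10, Lemma 2.8]. Add a term $\lambda x_1^2y_{\rm new}^2$ with $\lambda\in\Lambda$. In any decomposition of the enlarged form, the new column of $A(\mathbf x)$ has squared length $\lambda x_1^2$. It therefore equals $x_1w$ for a constant vector $w\ne0$, and the other columns lie in $w^\perp$. Hence each such term raises the SOS rank by exactly one. $\square$

### 2.1 Approximate Clifford Relations

We write $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

We shall tensor matrices with auxiliary $\nu\times\nu$ matrices. For a resulting matrix $A$ with singular values $s_j$, put
$$\|A\|_1=\frac1\nu\sum_js_j,\qquad\|A\|_2^2=\frac1\nu\sum_js_j^2 .$$
Only the auxiliary dimension is divided out. We use the standard inequalities
$$\|AB\|_1\le\|A\|_2\|B\|_2,\qquad\|A\|_2^2\le\|A\|\,\|A\|_1,\qquad\|A\|_1^2\le\frac{\operatorname{rank}A}{\nu}\,\|A\|_2^2 .\tag{3}$$
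For skew-Hermitian $A,B$ and arbitrary $M$, we also have
$$\|\exp A-\exp B\|_1\le\|A-B\|_1,\qquad\|[\exp A,M]\|_1\le\|[A,M]\|_1 .\tag{4}$$
These follow by differentiating $\exp(sA)\exp((1-s)B)$ and $\exp(sA)M\exp((1-s)A)$ in $s$.

Fix a row $h$ and put $N=[m]\setminus\{h\}$. Let $V\subseteq\mathbb R^n$ be the coordinate subspace of the columns with $a_{hj}>0$. For $i\in N$, let $D_i=\operatorname{diag}(a_{ij}/a_{hj})$, acting on $V$. The joint eigenspaces of the $D_i$ correspond to the types with $h\in S_\alpha$, and their dimensions are the $\mu_\alpha$.

**Lemma 2.4.** *Let $P$ be a diagonal form with no zero column, and let $e=e(P)$. There are skew-symmetric operators $J_i$ on $V$ and maps $C_i:V\to\mathbb R^{n+e}$, for $i\in N$, with the following properties.*

*(a) $\{J_i,J_k\}+2\cdot\mathbf 1_{i=k}D_i=R_{ik}$, where $R_{ik}=C_i^TC_k+C_k^TC_i$.*

*(b) Each $C_i$ has rank at most $e$. For all $\nu\times\nu$ matrices $b_i$, the matrix $\sum_iC_i\otimes b_i$ has rank at most $2e\nu$.*

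*(c) Each $[J_i,D_k]$ has rank at most $6e$.*

*Proof.* Rescale $\mathbf y$ so that every $a_{hj}$ is $0$ or $1$, and take a decomposition with $n+e$ squares. Write $A_i=(B_i\ \ B_i')$, where $B_i$ consists of the columns belonging to $V$. Then $B_h$ is an isometry and $B_h'=0$. Put
$$J_i=B_h^TB_i,\qquad C_i=B_i-B_hJ_i .$$

(a) By (1), $J_i$ is skew-symmetric. Since $B_h^TC_i=0$, we have $B_i^TB_k=-J_iJ_k+C_i^TC_k$. Substitute this into (1).

(b) Take $x_i\ne0$ for all $i\in N$, and let $B(\mathbf x),B'(\mathbf x),C(\mathbf x)$ be the corresponding linear combinations over $N$. By (1), $B'(\mathbf x)$ has rank $n-\dim V$, and
$$B(\mathbf x)^TB'(\mathbf x)=0,\qquad B_h^TB_i'=-B_i^TB_h'=0 .$$
The ranges of $B_h$, $B'(\mathbf x)$ and $C(\mathbf x)$ are therefore mutually orthogonal in $\mathbb R^{n+e}$. This gives $\operatorname{rank}C(\mathbf x)\le e$. By continuity the bound holds for all $\mathbf x$.

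Following Flanders [4], let $C_*$ have maximal rank in the span of the $C_i$. Every $C_i$ maps $\ker C_*$ into $\operatorname{im}C_*$, since otherwise $C_*+sC_i$ would have larger rank for small $s\neq0$. So $\sum_iC_i\otimes b_i$ maps a subspace of codimension at most $e\nu$ into a subspace of dimension at most $e\nu$. Its rank is at most $2e\nu$.

(c) By (a), $D_k=C_k^TC_k-J_k^2$. For $i\ne k$ this gives
$$[J_i,D_k]=[J_i,C_k^TC_k]-[R_{ik},J_k],$$
which has rank at most $2e+4e$. For $i=k$ only the first term occurs. $\square$

Part (a) gives $J_i^TJ_i+C_i^TC_i=D_i$. If $P$ is simple, then $D_i$ is an orthogonal projection. In that case $\|J_i\|\le1$, $\|C_i\|\le1$ and $J_iD_i=D_iJ_i=J_i$.

The next lemma bounds a sum of about $m^2$ commutators by $O(me)$. The triangle inequality alone would give $O(m^2e)$.

**Lemma 2.5.** *In Lemma 2.4, let $P$ be simple. Let $b_i,c_i$ ($i\in N$) be real $\nu\times\nu$ matrices with $b_ic_k=c_kb_i$ for $i\ne k$. Suppose that the products $b_ic_k$ ($i\neq k$) are orthonormal for the inner product $\operatorname{tr}(A^TB)/\nu$. Then*
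$$\Big\|\sum_{i\ne k}[J_i,D_k]\otimes b_ic_k\Big\|_1\le24me .$$

*Proof.* For $K\subseteq N$, let $T_K$ be the part of the sum with $i\notin K$ and $k\in K$. The whole sum is four times the average of $T_K$ over all $K$. It suffices to show that $\|T_K\|_1\le6me$.

Put
$$F_1=\sum_{i\in N\setminus K}J_i\otimes b_i,\qquad F_2=\sum_{k\in K}J_k\otimes c_k,\qquad F_3=\sum_{l\in K}J_l\otimes I .$$
With $i\in N\setminus K$ and $k,l\in K$, Lemma 2.4(a) gives
$$\{F_1,F_2\}=\sum_{i,k}R_{ik}\otimes b_ic_k,\qquad\{F_1,F_3\}=\sum_{i,l}R_{il}\otimes b_i,$$
$$F_4:=\{F_2,F_3\}+2\sum_kD_k\otimes c_k=\sum_{k,l}R_{kl}\otimes c_k .$$
The first of these three matrices equals
$$\Big(\sum_iC_i^T\otimes b_i\Big)\Big(\sum_kC_k\otimes c_k\Big)+\Big(\sum_kC_k^T\otimes c_k\Big)\Big(\sum_iC_i\otimes b_i\Big),$$
and the other two factor in the same way. By Lemma 2.4(b), each has rank at most $4e\nu$.

The identity $[F_1,\{F_2,F_3\}]=[\{F_1,F_2\},F_3]+[\{F_1,F_3\},F_2]$ now yields
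$$2T_K=[F_1,F_4]-[\{F_1,F_2\},F_3]-[\{F_1,F_3\},F_2].$$
Hence $\operatorname{rank}T_K\le24e\nu$.

The matrix $[J_i,D_k]=\frac12[J_i,2D_k-I]$ has norm at most $1$ and rank at most $6e$. By orthonormality,
$$\|T_K\|_2^2=\sum_{i\notin K,\;k\in K}\|[J_i,D_k]\|_F^2\le6e\cdot\frac{m^2}4 .$$
The last inequality in (3) gives $\|T_K\|_1^2\le36m^2e^2$. $\square$

### 2.2 From Approximate Relations to Dimensions

For a family of matrices $\omega_i$ and a set $T$ of indices, $\omega_T$ denotes the product of the $\omega_i$, $i\in T$, in increasing order.

**Lemma 2.6.** *Let $\omega_1,\dots,\omega_t$ be anticommuting skew-symmetric orthogonal operators on a Euclidean space $\mathcal H$ with $\dim\mathcal H\ge\mu$. Let $M:\mathbb R^\mu\to\mathcal H$ satisfy $\|M\|\le1$. Then for all $\mu\times\mu$ matrices $W_T$,*
$$\tfrac12\operatorname{dist}(\mu,\delta(t+1)\mathbb Z)\le\mu-\|M\|_F^2+2^{-t}\sum_{T\subseteq[t]}\|\omega_TM-MW_T\|_F^2 .$$

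*Proof.* Let $Q$ be an orthogonal projection of rank $\mu$ whose range contains that of $M$. Then $Q-MM^T$ is positive semidefinite and $(I-Q)M=0$. Therefore
$$\begin{aligned}\operatorname{tr}\big((I-Q)\,\omega_TQ\omega_T^{-1}\big)&\le\operatorname{tr}(Q-MM^T)+\|(I-Q)\omega_TM\|_F^2\\&\le\mu-\|M\|_F^2+\|\omega_TM-MW_T\|_F^2 .\end{aligned}$$

The average $Q_0=2^{-t}\sum_T\omega_TQ\omega_T^{-1}$ commutes with every $\omega_i$, so $\operatorname{tr}(QQ_0)=\operatorname{tr}Q_0^2$. Its eigenvalues $\lambda_j$ lie in $[0,1]$ and add up to $\mu$. The left side above therefore has average
$$\sum_j\lambda_j(1-\lambda_j)\ge\tfrac12\sum_j\min(\lambda_j,1-\lambda_j)\ge\tfrac12\Big|\mu-\#\{j:\lambda_j>\tfrac12\}\Big| .$$
Each eigenspace of $Q_0$ is invariant under the $\omega_i$. By Theorem 2.1, its dimension is divisible by $\delta(t+1)$. $\square$

We now introduce the auxiliary matrices. Choose pairwise anticommuting symmetric orthogonal operators $\sigma$ and $\gamma_i$ ($i\in N$) on a nonzero Euclidean space $\Delta$. The usual Kronecker products of $I_2$, $\operatorname{diag}(1,-1)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ provide them. On $\Delta\otimes\Delta$ put
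$$u_i=\gamma_i\otimes I,\qquad v_i=\sigma\otimes\gamma_i .$$
These $2|N|$ operators are again symmetric, orthogonal and pairwise anticommuting.

A nonempty product of distinct operators from the family $\{u_i,v_i\}$ anticommutes with some member of the family, so it has trace zero. Products over distinct subsets of the family are therefore orthonormal for the normalized trace. The same holds for the $\gamma_T$, since $\sigma$ anticommutes with those of odd length.

Let $\Pi_1,\dots,\Pi_L$ be commuting orthogonal projections on a Euclidean space $V$, with joint eigenspaces $V_\alpha$. For $i\in N$, let $P_i$ be a projection that acts on each $V_\alpha$ as $0$ or $I$, and let $J_i$ be skew-symmetric with $J_iP_i=P_iJ_i=J_i$. Let $N_\alpha$ be the set of $i$ for which $P_i=I$ on $V_\alpha$. On $V\otimes\Delta\otimes\Delta$ define
$$X=\tfrac12\sum_iJ_i\otimes u_i,\qquad Y=\tfrac12\sum_iJ_i\otimes v_i,\qquad G=\sum_lg_l\,\Pi_l\otimes I,$$
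$$E_1=\tfrac14\sum_{i,k}\big(\{J_i,J_k\}+2\cdot\mathbf 1_{i=k}P_i\big)\otimes u_iv_k,\qquad E_2=\tfrac14\sum_{i\ne k}[J_i,P_k]\otimes u_iv_ku_k,$$
where the $g_l$ are independent uniform random signs.

**Proposition 2.7.** *If $\|E_1\|_1$, $\|E_2\|_1$, $\mathbb E\|[G,X]\|_1$ and $\mathbb E\|[G,Y]\|_1$ are all at most $\eta$, then*
$$\sum_\alpha\operatorname{dist}\big(\dim V_\alpha,\ \delta(|N_\alpha|+1)\mathbb Z\big)\le40\eta .$$

*Proof.* Let $Z=\frac12\sum_iP_i\otimes v_iu_i$. The operators $X,Y,Z$ are skew-symmetric, so
$$U=\exp(\tfrac\pi2X),\qquad U'=\exp(\tfrac\pi2Y),\qquad\Omega=\exp(\tfrac\pi2Z)$$
are orthogonal.

**Step 1: $\Omega U$ is close to $UU'$.** Since $u_i$ and $v_k$ anticommute, $[X,Y]=Z+E_1$. The operator $u_i$ commutes with $v_ku_k$ for $i\ne k$, while $u_iv_iu_i=-v_i$. Hence $[X,Z]=-Y+E_2$. It follows that
$$\frac d{ds}\Big(\exp(-sX)(Y\cos s+Z\sin s)\exp(sX)\Big)=-\exp(-sX)(E_1\cos s+E_2\sin s)\exp(sX).$$
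Integrating over $[0,\pi/2]$ gives $\|U^TZU-Y\|_1\le2\eta$. By (4), $\|U^T\Omega U-U'\|_1\le\pi\eta$. This difference has operator norm at most $2$, so (3) gives
$$\|\Omega U-UU'\|_2^2\le2\pi\eta .\tag{5}$$

**Step 2: Separating the spaces $V_\alpha$.** For an operator $A$, let $A_\alpha$ be its diagonal block on $V_\alpha\otimes\Delta\otimes\Delta$, and let $\bar A=\bigoplus_\alpha A_\alpha$. The map $A\mapsto\bar A$ is an orthogonal projection for $\|\cdot\|_2$.

Consider the unitary matrix $\Theta=\exp(\sqrt{-1}\,\frac\pi2G)$. Distinct spaces $V_\alpha$ are distinguished by some $\Pi_l$, and $\mathbb E\exp(\pm\sqrt{-1}\,\frac\pi2g_l)=0$. Hence $\bar A=\mathbb E\,\Theta A\Theta^{-1}$. Applying (4) twice, we get
$$\|U-\bar U\|_2^2=\langle U,U-\bar U\rangle\le\|U-\bar U\|_1\le\mathbb E\|[\Theta,U]\|_1\le\tfrac{\pi^2}4\,\mathbb E\|[G,X]\|_1\le\tfrac{\pi^2}4\eta .\tag{6}$$
The same estimate holds for $U'$.

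Define
$$\theta_\alpha=\dim V_\alpha-\|U_\alpha\|_2^2+\|\Omega_\alpha U_\alpha-U_\alpha U'_\alpha\|_2^2 .$$
Since $\Omega$ is block diagonal, $\Omega\bar U-\bar U\bar U'$ is the block diagonal part of $(\Omega U-UU')+U(U'-\bar U')$. By (5) and (6),
$$\sum_\alpha\theta_\alpha\le\|U-\bar U\|_2^2+2\|\Omega U-UU'\|_2^2+2\|U'-\bar U'\|_2^2\le\Big(4\pi+\frac{3\pi^2}4\Big)\eta\le20\eta .\tag{7}$$

**Step 3: Estimating one dimension.** Fix $\alpha$ and let $t=|N_\alpha|$. The operators $\omega_i=I\otimes\sigma\gamma_i$ on $V_\alpha\otimes\Delta$ are skew-symmetric, orthogonal and anticommuting. The operators $v_iu_i=\sigma\gamma_i\otimes\gamma_i$ commute and have square $-I$. Therefore
$$\Omega_\alpha=\prod_{i\in N_\alpha}\frac{I+\omega_i\otimes\gamma_i}{\sqrt2}=2^{-t/2}\sum_{T\subseteq N_\alpha}\omega_T\otimes\gamma_T .$$
From the definitions of $X$ and $Y$,
$$U_\alpha=\hat U\otimes I,\qquad U'_\alpha=2^{-t/2}\sum_{T\subseteq N}W_T\otimes\sigma^{|T|}\otimes\gamma_T,$$
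for some operator $\hat U$ on $V_\alpha\otimes\Delta$ with $\|\hat U\|\le1$ and some operators $W_T$ on $V_\alpha$.

Choose $\xi$ uniformly from an orthonormal eigenbasis of $\sigma$, and write $\sigma\xi=\varepsilon_\xi\xi$. Define $M_\xi:V_\alpha\to V_\alpha\otimes\Delta$ by $M_\xi y=\hat U(y\otimes\xi)$. Then $\|M_\xi\|\le1$ and $\|U_\alpha\|_2^2=\mathbb E_\xi\|M_\xi\|_F^2$. Expand in the orthonormal matrices $\gamma_T$ of the last tensor factor, and keep only the terms with $T\subseteq N_\alpha$. This gives
$$\|\Omega_\alpha U_\alpha-U_\alpha U'_\alpha\|_2^2\ge\mathbb E_\xi\;2^{-t}\sum_{T\subseteq N_\alpha}\big\|\omega_TM_\xi-\varepsilon_\xi^{|T|}M_\xi W_T\big\|_F^2 .$$
Applying Lemma 2.6 to each $M_\xi$ and averaging, we obtain
$$\operatorname{dist}(\dim V_\alpha,\delta(t+1)\mathbb Z)\le2\theta_\alpha .$$
Summing over $\alpha$ and using (7) completes the proof. $\square$

### 2.3 The Growth of $\mathrm{BSR}_{\rm simple}(m,n)$

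**Theorem 2.8 (The excess of a simple form).** *Let $P$ be a simple $m\times n$ form with no zero column. For every row $h$,*
$$\sum_{\alpha:\,h\in S_\alpha}d_\alpha\le480\,m\,e(P).\tag{8}$$
*Moreover,*
$$\frac1{480m^2}\sum_\alpha t_\alpha d_\alpha\ \le\ \operatorname{sos}(P)-n\ \le\ \sum_\alpha t_\alpha d_\alpha .$$

*Proof.* Put $e=e(P)$. We apply Proposition 2.7 to the $J_i$ of Lemma 2.4, with $P_i=\Pi_i=D_i$ for $i\in N$. Then $\dim V_\alpha=\mu_\alpha$ and $N_\alpha=S_\alpha\setminus\{h\}$.

Let $\mathcal C_u=\sum_iC_i\otimes u_i$ and $\mathcal C_v=\sum_iC_i\otimes v_i$. Then
$$4E_1=\mathcal C_u^T\mathcal C_v-\mathcal C_v^T\mathcal C_u,\qquad\|\mathcal C_u\|_2^2=\|\mathcal C_v\|_2^2=\sum_i\|C_i\|_F^2\le me .$$
So $\|E_1\|_1\le me/2$ by (3).

Lemma 2.5 with $b_i=u_i$ and $c_k=v_ku_k$ gives $\|E_2\|_1\le6me$.

Next, $[X,G]=\frac12\sum_{i\ne k}g_k[J_i,D_k]\otimes u_i$. Let $\hat g_k$ be the diagonal matrix listing the values of $g_k$ over all sign vectors. Apply Lemma 2.5 with $b_i=u_i\otimes I$ and $c_k=I\otimes\hat g_k$. The resulting matrix is the direct sum of $2[X,G]$ over all sign vectors, so $\mathbb E\|[G,X]\|_1\le12me$. The same argument applies to $Y$.

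We may thus take $\eta=12me$, which proves (8). Summing (8) over $h$ gives the lower bound on $\operatorname{sos}(P)-n$. The upper bound follows by applying Lemma 2.2 to each type. $\square$

**Example 2.9 (Half a block for each support through row 1).** Let $\mathcal S$ be the family of sets $S\subseteq[m]$ with $1\in S$ and $|S|\ge2$. Define the simple form
$$Q_m(\mathbf x,\mathbf y)=\sum_{S\in\mathcal S}\Big(\sum_{i\in S}x_i^2\Big)\Big(\sum_{j=1}^{\delta(|S|)/2}y_{S,j}^2\Big).$$
By (2), its number of columns is
$$n_m=\sum_{t=1}^{m-1}\binom{m-1}t\frac{\delta(t+1)}2\ge\frac{\sqrt2}4\Big((1+\sqrt2)^{m-1}-1\Big)\ge\frac{(1+\sqrt2)^{m-2}}2\ge\frac{(1+\sqrt2)^m}{12}.$$
Keep any $n\le n_m$ of these columns. Every type then has $\mu_\alpha\le\delta(t_\alpha)/2$, so $d_\alpha=\mu_\alpha$. By (8) with $h=1$, the resulting form has SOS rank at least $n+n/(480m)$.

**Theorem 2.10.** *For every $m\ge2$ there is an integer $\kappa(m)$ with*
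$$\frac{(1+\sqrt2)^m}{6000\,m}\le\kappa(m)\le\frac{16\,(1+\sqrt2)^m}{\sqrt m}$$
*such that $\mathrm{BSR}_{\rm simple}(m,n)=n+\kappa(m)$ for all $n\ge2(1+\sqrt2)^m$. For every $n\ge1$,*
$$n+\frac{\min\{n,\ (1+\sqrt2)^m/12\}}{480\,m}\ \le\ \mathrm{BSR}_{\rm simple}(m,n)\ \le\ n+\kappa(m).\tag{9}$$

*Proof.* Take $\kappa(m)=\kappa_{\{1\}}(m)$. Proposition 2.3 gives the upper bounds and the equality for large $n$. Example 2.9 gives the lower bound in (9) for $n\le n_m$. For $n>n_m$, add terms $x_1^2y_{\rm new}^2$ to $Q_m$, as in the proof of Proposition 2.3. Taking $n$ large in (9) gives the lower bound on $\kappa(m)$. $\square$

**Remark 2.11.** If $m\ge20$ and $n\ge240m^3$, then both $n/(480m)$ and $(1+\sqrt2)^m/(5760m)$ exceed $\binom m2$. In this range (9) gives $\mathrm{BSR}_{\rm simple}(m,n)>z(m,n)$. Consequently, the bipartite graph of every simple form of maximum SOS rank then contains a 4-cycle.

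## 3 Diagonal Biquadratic Forms

Fix a set $\Lambda$ of $q\ge1$ positive numbers. All constants in this section, including those implied by $O(\cdot)$, depend only on $\Lambda$. The matrices $D_i$ need no longer be projections, so we normalize the $J_i$ before applying Proposition 2.7.

**Theorem 3.1.** *There is a constant $K_\Lambda$ with the following property. If $P$ is a diagonal $m\times n$ form with coefficients in $\Lambda\cup\{0\}$ and no zero column, then for every row $h$,*
$$\sum_{\alpha:\,h\in S_\alpha}d_\alpha\le K_\Lambda m^2e(P).\tag{10}$$
*Moreover,*
$$\frac1{K_\Lambda m^3}\sum_\alpha t_\alpha d_\alpha\ \le\ \operatorname{sos}(P)-n\ \le\ \sum_\alpha t_\alpha d_\alpha .$$

*Proof.* Put $e=e(P)$ and take $J_i,D_i$ from Lemma 2.4. Write $A\equiv B$ if $A-B$ has rank $O(e)$.

**Step 1: Functions of $D_k$.** The eigenvalues of $D_k$ lie in the finite set
$$\Lambda'=\{0\}\cup\{\lambda/\lambda':\lambda,\lambda'\in\Lambda\}.$$
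Any function $\varphi(D_k)$ is a polynomial in $D_k$ of degree less than $|\Lambda'|$. By the Leibniz rule, the range of $[J_i,\varphi(D_k)]$ lies in the sum of the ranges of $D_k^p[J_i,D_k]$ for $0\le p<|\Lambda'|$. Lemma 2.4(c) therefore gives $[J_i,\varphi(D_k)]\equiv0$.

**Step 2: Normalization.** Let $P_i$ be the orthogonal projection onto the range of $D_i$, and take negative powers of $D_i$ to be zero on its kernel. Put
$$\tilde J_i=D_i^{-1/4}J_iD_i^{-1/4}.$$
This operator is skew-symmetric and satisfies $\tilde J_iP_i=P_i\tilde J_i=\tilde J_i$. Its norm is $O(1)$, because $\|J_i\|^2\le\|D_i\|$. By Step 1 and Lemma 2.4(a),(b),
$$\{\tilde J_i,\tilde J_k\}\equiv D_i^{-1/2}D_k^{-1/2}\{J_i,J_k\}\equiv-2\cdot\mathbf 1_{i=k}P_i .$$
Let $\Pi_1,\dots,\Pi_L$ be the projections onto the eigenspaces of all the $D_k$, so that $L=O(m)$. Step 1 also gives $[\tilde J_i,P_k]\equiv0$ and $[\tilde J_i,\Pi_l]\equiv0$.

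**Step 3: Applying Proposition 2.7.** Use the operators $\tilde J_i$, $P_i$ and $\Pi_l$. Again $\dim V_\alpha=\mu_\alpha$ and $N_\alpha=S_\alpha\setminus\{h\}$. Each of $E_1$, $E_2$, $[G,X]$ and $[G,Y]$ is a sum of $O(m^2)$ terms $M\otimes w$, where $w$ is orthogonal and $M$ has rank $O(e)$ and norm $O(1)$. Each such term satisfies $\|M\otimes w\|_1=O(e)$. We may therefore take $\eta=O(m^2e)$, which proves (10).

The two remaining bounds follow by summing (10) over $h$ and from Lemma 2.2. $\square$

**Theorem 3.2.** *Let $\beta=1+q\sqrt2$. There is a constant $c_\Lambda>0$ such that for all $m\ge2$ and $n\ge2\beta^m$,*
$$\mathrm{BSR}_\Lambda(m,n)=n+\kappa_\Lambda(m),\qquad\frac{c_\Lambda\beta^m}{m^2}\le\kappa_\Lambda(m)\le\frac{16\beta^m}{\sqrt m}.$$

*Proof.* By Proposition 2.3, only the lower bound remains. Fix $\lambda_0\in\Lambda$. Consider all columns whose first entry is $\lambda_0$ and whose other entries lie in $\Lambda\cup\{0\}$ and are not all zero. No two of them are proportional. Take $\delta(t_\alpha)/2$ copies of each. By (2),
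$$\sum_\alpha d_\alpha=\sum_{t=1}^{m-1}\binom{m-1}tq^t\,\frac{\delta(t+1)}2\ge\frac{\sqrt2}4(\beta^{m-1}-1)\ge\frac{\beta^{m-2}}2 .$$
Now apply (10) with $h=1$. $\square$

**Remark 3.3.** It was asked in [10] whether unequal coefficients can raise the maximum SOS rank in the format $3\times3$. They cannot, because $\mathrm{BSR}(3,3)=6$ (see [1] and the references there). In larger formats two values already suffice. For $n\ge2(1+2\sqrt2)^m$, allowing the coefficient $2$ besides $0$ and $1$ changes the base of the maximum excess from $1+\sqrt2$ to $1+2\sqrt2$.

## 4 Concluding Remarks

The nondecreasing sequence $\mathrm{BSR}_{\rm simple}(m,n)-n$ of [10] is eventually constant in $n$, and its final value satisfies
$$\lim_{m\to\infty}\kappa(m)^{1/m}=1+\sqrt2 .$$
Table 1 compares our bounds with earlier ones.

**Table 1.** Maximum SOS rank minus $n$, for $m\ge3$ and $n$ sufficiently large.

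| Class of forms | Lower bound | Upper bound |
|---|---|---|
| Simple [10] | $m$ | $(m-1)n-1$ |
| Simple [3] | $\binom m2$ | – |
| Simple (Theorem 2.10) | $(1+\sqrt2)^m/(6000m)$ | $16(1+\sqrt2)^m/\sqrt m$ |
| Diagonal, $q$ fixed nonzero values (Theorem 3.2) | $c_\Lambda(1+q\sqrt2)^m/m^2$ | $16(1+q\sqrt2)^m/\sqrt m$ |
| All SOS forms, $m=3$ [1] | $n$ | $n$ |

We have not found the exact order of $\kappa(m)$, since our two bounds differ by a factor of order $\sqrt m$. For $\kappa_\Lambda(m)$ with $q\ge2$ the factor is of order $m^{3/2}$. The numerical constants have not been optimized. It also remains to find the least $m$ with $\kappa(m)>\binom m2$, which is at most $20$ by Remark 2.11.
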